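\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\fav}{\mathrm{top}}
\newcommand{\Veto}{\textnormal{\textsc{Veto}}}

\title{\bf Compromise Representatives in Obnoxious Distributed Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks
\maketitle

\begin{abstract}
We study metric voting with $m$ obnoxious alternatives and agents that are divided into $k$ groups of arbitrary sizes. A deterministic ordinal mechanism selects a representative alternative for each group from the rankings of its members, and then selects one of the representatives, seeing only their names and the group sizes. We ask whether it helps to let a group be represented by a {\em compromise}, an alternative that none of its members ranks first. Without compromises the optimal distortion is $4\min\{m,k\}-1$, and this bound has been claimed to be optimal for all ordinal mechanisms. We show that it is not: the optimal distortion is exactly $2m+3$ for all $k \geq m \geq 2$. For $m \geq k$ and $k \to \infty$, we locate, up to a logarithmic factor, the number of alternatives at which the gain disappears. The optimal distortion is $(2+o(1))k$ if $m = o(k^2)$, and $(4-o(1))k$ if $m/(k^2\log k) \to \infty$.
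\end{abstract}

\section{Introduction} \label{sec:intro}
The distortion of a voting rule measures how much welfare is lost when a decision is based on rankings instead of the numerical preferences behind them~\citep{PR06,survey}. A second source of loss appears when the decision is made in stages. Suppose that several towns must agree on the site of a landfill, which every resident wants far from her home. Each town nominates one site, and a regional authority picks one of the nominations without seeing the ballots. \citet{V25} introduced this {\em obnoxious distributed} voting problem. For $m$ alternatives and $k$ groups, he showed that distortion $4\min\{m,k\}-1$ is achieved by running an optimal centralized rule in each group and then choosing the nominee that represents the most agents.

That mechanism always nominates the favorite alternative of some member of the group, even if half of the group ranks this alternative last. In this paper we ask whether the groups should nominate compromises instead. There is a reason to expect a gain. The winner may have been nominated by only a small fraction of the population, and all other agents may live right next to it. Its welfare then comes entirely from the groups that nominated it, so it matters that almost {\em all} of their members are far from it.

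The question appears to be closed by \citet[Lemma~3.4 and Theorem~3.5]{V25}, where it is stated that nominating a compromise leads to infinite distortion, and that $4\min\{m,k\}-1$ is therefore optimal. These two statements turn out to be incorrect for mechanisms that see complete rankings (Remark~\ref{rem:error}). Compromises can reduce the distortion by a factor approaching two, and we determine their exact effect whenever $k \geq m$.

\subsection{Our Model}
We use the model of \citet{V25}. There is a set $N$ of $n$ {\em agents} and a set $A$ of $m \geq 2$ {\em alternatives}, all located in a metric space $d$; several of them may share a location. The agents are divided into a set $G$ of $k \geq 2$ nonempty {\em groups}, and $n_g$ is the size of group $g$. We would like to maximize the {\em social welfare}
\begin{align*}
\SW(x) = \sum_{i \in N} d(i,x).
\end{align*}
Each agent $i$ reports a strict ranking $\succ_i$ of $A$ that is {\em consistent} with $d$, meaning that $d(i,a) \geq d(i,b)$ whenever $a \succ_i b$. We write $a \succeq_i b$ if $a \succ_i b$ or $a=b$. The highest-ranked alternative of $i$ in a set $B$ is $\fav_B(i)$, and $\fav_A(i)$ is her {\em favorite}.

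A deterministic ordinal distributed mechanism, or simply a {\em mechanism}, has two steps:
\begin{itemize}
\item[(1)] It maps the rankings of the agents of each group $g$ to a {\em representative} $r_g \in A$. The same map is used for all groups, and it has no information about the other groups.
\item[(2)] It maps the list of pairs $(r_g,n_g)$, $g \in G$, to a {\em winner} $w$, which must be one of the representatives.
\end{itemize}
Both steps may depend on $m$, $k$, and the names of the alternatives. Neither has any further information about the metric; in particular, the locations of the alternatives are unknown. A representative is a {\em compromise} if it is not the favorite of any agent in its group. The {\em weight} $W_x$ of an alternative $x$ is the total size of the groups it represents, and $W(B) = \sum_{x \in B} W_x$.

The {\em distortion} of a mechanism is the supremum of $\max_{x \in A}\SW(x)/\SW(w)$ over all instances with $m$ alternatives and $k$ groups, where the number of agents and the group sizes are arbitrary. We denote by $D(m,k)$ the infimum of the distortion over all mechanisms. The only earlier result that we use is the upper bound of \citet[Theorem~3.2]{V25},
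\begin{align} \label{eq:old}
D(m,k) \leq 4\min\{m,k\}-1.
\end{align}

\subsection{Our Contribution}
In Section~\ref{sec:few} we resolve the case in which there are at least as many groups as alternatives:
\begin{align*}
D(m,k) = 2m+3 \qquad \text{for all } k \geq m \geq 2.
\end{align*}
The upper bound holds for every $k$, and is strictly smaller than \eqref{eq:old} whenever $3 \leq m \leq 2k-3$. It is achieved by letting the members of each group veto alternatives whose initial scores are almost uniform, and then choosing the representative of maximum weight. The lower bound is $2\min\{m,k\}+3$ for all $m,k \geq 2$. It uses groups of different sizes, and it covers mechanisms that favor some alternatives over others or that treat different group sizes differently. We also prove that mechanisms without compromises have distortion at least $4\min\{m,k\}-1$. Compromises are thus necessary for any improvement over \eqref{eq:old}.

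In Section~\ref{sec:many} we consider larger numbers of alternatives. The bound $2m+3$ stops being useful at about $m=2k$, but a gain is possible well beyond this point. We show that, for all $m,k \geq 2$,
\begin{align*}
4k-1-\frac{16k^3\log_2 m}{m} \;\leq\; D(m,k) \;\leq\; 2k + 50(mk)^{1/3}+1.
\end{align*}
Hence, for $m \geq k$ and $k \to \infty$, the ratio $D(m,k)/k$ tends to $2$ if $m = o(k^2)$, and to $4$ if $m/(k^2\log k) \to \infty$. The upper bound combines vetoes with a fixed priority order on the alternatives. The lower bound also shows that $4k-1$ is the correct limit when $k$ is fixed and $m \to \infty$.

\subsection{Related Work}
Distortion was introduced by \citet{PR06}, and its metric version by \citet{ABEPS18}. Distributed voting was first analyzed in this framework by \citet{FMV20}, for normalized utilities. For metric preferences over desirable alternatives, constant bounds were shown by \citet{AFV22}, \citet{V23}, and \citet{Abam25}, in models where the mechanism also has some information about the relative positions of the alternatives. The work closest to ours is that of \citet{V25}, and to our knowledge \eqref{eq:old} is the best previous upper bound for ordinal mechanisms in general metrics. That paper also gives a tight ordinal bound of $7$ for two alternatives and unboundedly many groups, which agrees with our formula at $m=2$. Our correction does not concern that bound, any of its upper bounds, or its results on full-information mechanisms.

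The veto procedure that we run inside the groups is not new. With uniform initial scores it goes back to the proportional veto principle of \citet{M81,M82}. With plurality scores it is the {\sc Plurality-Veto} rule of \citet{KK22}, which achieves the optimal centralized distortion of $3$ first obtained by \citet{GHS20}. \citet{KK23} studied arbitrary initial scores and pointed out that one can interpolate between these two choices; see also \citep{P23,KK25}. Our contribution on this side is that one particular interpolation is exactly optimal for the distributed problem when $k \geq m$.

The metrics in our lower bounds are an obnoxious counterpart of the biased metrics of \citet{CR22}. Section~\ref{sec:many} uses chains of pairwise comparisons and rankings with reversed blocks, in the spirit of \citet{K20}. It also adapts the classical halving argument for dominating sets in tournaments (see \citealp{MV88}), using a double count similar to the sampling lemma of \citet{GW01}.

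\section{Few Alternatives} \label{sec:few}
In this section we prove that $2\min\{m,k\}+3 \leq D(m,k) \leq 2m+3$.

\subsection{Upper Bounds} \label{sec:few:upper}
Both of our mechanisms use the following procedure $\Veto(g,B,h)$, where $g$ is a group, $B \subseteq A$ is nonempty, and $h$ is a positive integer. Each $x \in B$ receives $n_g$ tokens, plus $h$ further tokens for every $i \in g$ with $\fav_B(i)=x$. There are $|B|+h$ rounds. In each round the agents of $g$ act one after the other, and each removes a token from her lowest-ranked alternative among those that still have one. This removes all $n_g(|B|+h)$ tokens, and the output is the owner of the last token.

The {\sc Max-Weight-of-Veto} mechanism represents each group $g$ by $\Veto(g,A,1)$, and chooses an alternative of maximum weight as the winner; see Mechanism~\ref{mech:veto}. Only a $1/(m+1)$ fraction of the tokens is distributed according to the favorites of the agents.

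\begin{algorithm}[ht]
\caption{\sc Max-Weight-of-Veto}
\label{mech:veto}
{\bf Input:} The rankings $\succ_i$, $i \in N$\;
{\bf Output:} A winner $w$\;
\For{each group $g \in G$}{
    $r_g \gets \Veto(g,A,1)$\;
}
$w \gets \arg\max_{x \in A} W_x$\;
\end{algorithm}

For the analysis of either mechanism, fix an instance with winner $w$ and optimal alternative $o$, and let
\begin{align*}
y_x = d(w,x) \quad \text{for } x \in A, \qquad\qquad \Delta_g = 2\sum_{i \in g} d(i,w) \quad \text{for } g \in G.
\end{align*}
Then $y_w=0$ and $\sum_{g} \Delta_g = 2\,\SW(w)$. If $a \succeq_i b$, then $y_b \leq d(i,w)+d(i,b) \leq d(i,w) + d(i,a) \leq 2d(i,w)+y_a$. That is,
\begin{align} \label{eq:basic}
a \succeq_i b \quad \Longrightarrow \quad y_b - y_a \leq 2d(i,w).
\end{align}
We write $t^+$ for $\max\{t,0\}$.

\begin{lemma} \label{lem:veto}
If $z$ is the output of $\Veto(g,B,h)$, then
\begin{align*}
(|B|+h)\,\Delta_g \geq n_g \sum_{x \in B} (y_x-y_z)^+ + h \sum_{i \in g} \big(y_{\fav_B(i)} - y_z\big).
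\end{align*}
\end{lemma}

\begin{proof}
Alternative $z$ has a token at every turn. So, whenever agent $i$ removes a token from $x$, we have $z \succeq_i x$, and \eqref{eq:basic} gives $2d(i,w) \geq (y_x-y_z)^+$. Add these inequalities over all tokens. Each agent appears $|B|+h$ times on the left, and each alternative appears on the right once for each of its initial tokens. The lemma follows since $t^+ \geq t$.
\end{proof}

\begin{theorem} \label{thm:upper}
For all $m,k \geq 2$, {\sc Max-Weight-of-Veto} has distortion at most $2m+3$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:veto} with $B=A$ and $h=1$ to every group, and add the inequalities. The first sum in the lemma is nonnegative, and we keep it only for the groups represented by $w$. This gives
\begin{align*}
2(m+1)\,\SW(w) \geq W_w \sum_{x \in A} y_x + \sum_{i \in N} y_{\fav_A(i)} - \sum_{x \in A} W_x\, y_x \geq \sum_{i \in N} y_{\fav_A(i)},
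\end{align*}
where the second inequality holds because $w$ has maximum weight. For every agent $i$,
\begin{align*}
y_{\fav_A(i)} \geq d(i,\fav_A(i)) - d(i,w) \geq d(i,o)-d(i,w).
\end{align*}
Therefore $2(m+1)\,\SW(w) \geq \SW(o)-\SW(w)$, as required.
\end{proof}

\begin{remark} \label{rem:error}
Theorem~\ref{thm:upper} contradicts the lower bound of $4\min\{m,k\}-1$ in \citep[Theorem~3.5]{V25}; already for $m=k=3$ it gives $9$ instead of $11$. That lower bound relies on \citep[Lemma~3.4]{V25}, according to which a mechanism with finite distortion never selects a compromise. The proof places the favorites at one point, and the agents and all other alternatives at another. This metric agrees with the first positions of the rankings, but need not agree with the remaining ones. For example, consider a group with rankings $a \succ_1 b \succ_1 c$ and $c \succ_2 b \succ_2 a$. Our mechanism gives $3,2,3$ tokens to $a,b,c$ and selects $b$. Placing both agents at $b$, away from $a$ and $c$, violates $b \succ_1 c$. Theorem~\ref{thm:favorites} shows that the claimed lower bound does hold in our model for mechanisms without compromises.
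\hfill $\qed$
\end{remark}

\subsection{Lower Bounds}
All of our metrics come from the following converse of \eqref{eq:basic}. A fraction with a positive numerator and a zero denominator is read as $\infty$.

\begin{lemma} \label{lem:metric}
Suppose that a mechanism chooses $w$ given the rankings of $n$ agents. Let $(y_x)_{x \in A}$ be any nonnegative numbers with $y_w=0$ and $L = \max_x y_x > 0$, and let $\delta_i = \max\{y_b-y_a : a \succeq_i b\}$. Then the distortion of the mechanism is at least
\begin{align*}
\frac{2nL}{\sum_{i \in N}\delta_i}-1.
\end{align*}
\end{lemma}

\begin{proof}
Note that $\delta_i \geq 0$, and define
\begin{align*}
d(i,x) = \frac{\delta_i}{2} + \min_{a \succeq_i x} y_a.
\end{align*}
These distances are consistent with the rankings. The minimum is nonnegative and lies in $[y_x-\delta_i,y_x]$, so $d(i,x) \geq \delta_i/2$ and $|d(i,x)-y_x| \leq \delta_i/2$. For any agents $i,j$ and alternatives $x,z$, it follows that
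\begin{align*}
d(i,x) \leq \frac{\delta_i}{2} + y_x \leq \frac{\delta_i}{2} + \frac{\delta_j}{2} + d(j,x) \leq d(i,z)+d(j,z)+d(j,x).
\end{align*}
Thus, in the complete bipartite graph between $N$ and $A$ with lengths $d$, a path of three edges is never shorter than the edge joining its endpoints. By induction the same holds for all paths from an agent to an alternative, so the shortest-path metric extends $d$. In this metric $\SW(w) = \frac12\sum_i \delta_i$, while an alternative $o$ with $y_o=L$ has $\SW(o) \geq nL - \frac12\sum_i\delta_i$.
\end{proof}

A nonempty set $S \subseteq A$ is a {\em top set} for an agent if she ranks all of $S$ above all of $A \setminus S$.

\begin{corollary} \label{cor:top}
Consider a mechanism with finite distortion $\alpha$.
\begin{itemize}
\item[(a)] If $S$ does not contain the winner and is a top set for all but at most $t$ of the $n$ agents, then $\alpha \geq 2n/t-1$.
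\item[(b)] If $S$ is a top set for all agents of a group, then the representative of the group belongs to $S$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply Lemma~\ref{lem:metric} with $y$ equal to the indicator of $S$. If (b) failed, we could apply (a) with $t=0$ to $k$ copies of the group.
\end{proof}

\begin{theorem} \label{thm:lower}
For all $m,k \geq 2$, every mechanism has distortion at least $2\min\{m,k\}+3$. Consequently, $D(m,k)=2m+3$ whenever $k \geq m$.
\end{theorem}

The source of this bound is a group in which an $\eta$ fraction of the agents rank $x$ last and the others rank it first. If $x$ represents such a group, then a tie among $m$ representatives in the second step can lead to distortion $2m/(1-\eta)-1$. If instead the minority gets its way, then a tie between two representatives can lead to distortion $4/\eta-1$. Both expressions equal $2m+3$ at $\eta = 2/(m+2)$. The work in the proof is to show that nothing is gained by using different thresholds for different alternatives or for different group sizes.

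Let $q=\min\{m,k\}$ and fix a set $Q$ of $q$ alternatives. Throughout the proof, all agents rank $A \setminus Q$ below $Q$ in a fixed order, so all representatives belong to $Q$ by Corollary~\ref{cor:top}(b). Suppose that some mechanism has distortion $\alpha<2q+3$, and fix a number $C$ with
\begin{align*}
\max\Big\{q,\frac{\alpha+1}{2}\Big\} < C < q+2.
\end{align*}
Let $\tau$ be a positive integer, $x \in Q$, and $\varnothing \neq X \subseteq Q \setminus\{x\}$. A group is a {\em $(\tau,x,X)$-witness} if it is represented by $x$, and some set $S$ with $X \subseteq S \subseteq Q\setminus\{x\}$ is a top set for all but at most $\tau$ of its agents. A group of $\tau$ agents with favorite $x$ is a witness. By Corollary~\ref{cor:top}(a), applied to $k$ copies, no witness has more than $\tau(\alpha+1)/2$ agents. We can therefore define
\begin{align*}
c_\tau(x,X) = \frac{1}{\tau}\cdot\max\{ n_g : g \text{ is a $(\tau,x,X)$-witness}\} \in [1,C].
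\end{align*}
Shrinking $X$ can only increase $c_\tau(x,X)$. We first show that the second step imposes a budget on these numbers.

\begin{lemma} \label{lem:budget}
For all sufficiently large $\tau$ and every $R \subseteq Q$ with $|R| \geq 2$,
\begin{align*}
\sum_{x \in R} c_\tau(x,R\setminus\{x\}) \leq C.
\end{align*}
\end{lemma}

\begin{proof}
Consider the following input to the second step. For each $x \in R$ there is one {\em main} group of size $\tau\, c_\tau(x,R\setminus\{x\})$ with representative $x$. The other $k-|R|$ groups have size one and are represented by a fixed member of $R$. Let $w \in R$ be the winner.

We now choose rankings that produce this input. The main group of $w$ is a largest $(\tau,w,R\setminus\{w\})$-witness; let $S \supseteq R \setminus\{w\}$ be its set. In the main group of any $x \neq w$, all agents rank $x$ first and have $S$ as a top set. The agent of each remaining group ranks the prescribed representative first. By Corollary~\ref{cor:top}(b) the representatives are as prescribed, so $w$ wins. Since $w \notin S$, and $S$ is a top set for all but at most $\tau+k$ agents, Corollary~\ref{cor:top}(a) gives
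\begin{align*}
\sum_{x \in R} c_\tau(x,R\setminus\{x\}) \leq \frac{n}{\tau} \leq \frac{\alpha+1}{2}\cdot\frac{\tau+k}{\tau}.
\end{align*}
The right-hand side is at most $C$ for large $\tau$.
\end{proof}

For $x \in Q$, define
\begin{align*}
v_x(\tau) = c_\tau(x,Q\setminus\{x\}) \qquad \text{and} \qquad u_x(\tau) = \max_{S:\; x \in S \subsetneq Q}\ \min_{z \in Q\setminus S} c_\tau(z,S).
\end{align*}
Informally, $v_x$ is large if $x$ can survive strong opposition, and $u_x$ is large if a set containing $x$ can be rejected despite strong support. The first step forces one of the two to be large.

\begin{lemma} \label{lem:dichotomy}
For every $x \in Q$ and all positive integers $a,b$, we have $v_x(a)-1 \geq b/a$ or $u_x(b)-1 \geq a/b$.
\end{lemma}

\begin{proof}
Suppose that $u_x(b) < (a+b)/b$. Starting from $x_1=x$ and repeatedly using the definition of $u_x(b)$, we can order $Q$ as $x_1,\dots,x_q$ so that
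\begin{align*}
c_b(x_j,\{x_1,\dots,x_{j-1}\}) < \frac{a+b}{b} \qquad \text{for every } j \geq 2.
\end{align*}
Consider a group in which $a$ agents rank $Q$ in this order and $b$ agents rank it in the reverse order. If its representative were $x_j$ with $j \geq 2$, the group would be a $(b,x_j,\{x_1,\dots,x_{j-1}\})$-witness of size $a+b$, which is impossible. So the representative is $x$. The group is then an $(a,x,Q\setminus\{x\})$-witness, and $v_x(a) \geq (a+b)/a$.
\end{proof}

The next lemma combines the budgets of different sets $R$ into one inequality in the opposite direction. Let
\begin{align*}
\kappa = \frac{(C-q)(C-2)}{2q},
\end{align*}
and note that $0<\kappa<1$ since $2 \leq q<C<q+2$.

\begin{lemma} \label{lem:product}
For all sufficiently large $\tau$, we have $\prod_{x \in Q} (v_x(\tau)-1)(u_x(\tau)-1) \leq \kappa^q$.
\end{lemma}

\begin{proof}
Fix a $\tau$ for which Lemma~\ref{lem:budget} holds, and omit it from the notation. Let $S_x \ni x$ be a set attaining the maximum in the definition of $u_x$. Write $v(S)=\sum_{x \in S}v_x$ and $V=v(Q)$. Lemma~\ref{lem:budget} with $R=Q$ gives $q \leq V \leq C$.

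\medskip
\noindent{\bf Two consequences of the budget.}
Apply Lemma~\ref{lem:budget} to $R = S_x\cup\{b\}$, for any $b \in Q \setminus S_x$. The term of $b$ is at least $u_x$, and the term of any other $z \in R$ is at least $v_z$. Hence
\begin{align} \label{eq:single}
u_x \leq C - v(S_x).
\end{align}
Call $\{x,z\}$ an {\em edge} if neither of $S_x,S_z$ contains the other. Given an edge, pick $b \in S_z\setminus S_x$ and $b' \in S_x \setminus S_z$, and let $R = (S_x\cap S_z)\cup\{b,b'\}$. Since $R\setminus\{b\}\subseteq S_x$ and $R\setminus\{b'\}\subseteq S_z$, the terms of $b$ and $b'$ are at least $u_x$ and $u_z$, respectively. Hence
\begin{align} \label{eq:pair}
u_x+u_z \leq C - v(S_x \cap S_z) \qquad \text{for every edge } \{x,z\}.
\end{align}

\medskip
\noindent{\bf A fractional matching.}
Consider nonnegative values $f_e$ on the edges such that all {\em slacks} $\rho_x = v_x - \sum_{e \ni x} f_e$ are nonnegative. These form a nonempty compact set, so we can choose $f$ to minimize $\sum_{x} \rho_x\, |Q\setminus S_x|$. All coefficients $|Q \setminus S_x|$ are positive. We claim that:
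\begin{itemize}
\item[(i)] If $\rho_x>0$ and $\rho_z>0$, then $x \in S_z$ or $z \in S_x$.
\item[(ii)] If $\rho_p>0$ and $e=\{x,z\}$ has $f_e>0$, then $p \in S_x\cap S_z$ or $e \cap S_p \neq \varnothing$.
\end{itemize}
If (i) failed, $\{x,z\}$ would be an edge whose value could be increased. Suppose that (ii) fails. Then $x,z \notin S_p$ and, say, $p \notin S_x$, so $\{p,x\}$ is an edge. Since $z \notin S_p$, either $\{p,z\}$ is also an edge or $S_p \subsetneq S_z$. In the first case, decrease $f_e$ by a small $\varepsilon>0$ and increase the values of $\{p,x\}$ and $\{p,z\}$ by $\varepsilon$; this decreases $\rho_p$ and changes no other slack. In the second case, move $\varepsilon$ from $e$ to $\{p,x\}$; this moves slack from $p$ to $z$, which has a smaller coefficient. Both cases contradict the choice of $f$.

Let $F=\sum_e f_e$, $\rho(S) = \sum_{p \in S}\rho_p$, and $P=\rho(Q)$, so that $V=2F+P$. We have $v(S_x\cap S_z) \geq \rho(S_x\cap S_z)$ and $v(S_p) = \rho(S_p)+\sum_e f_e\,|e\cap S_p|$. Therefore
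\begin{align*}
&\sum_{e=\{x,z\}} f_e\, v(S_x\cap S_z) + \sum_p \rho_p\, v(S_p) \\
&\qquad\geq \sum_{e=\{x,z\}}\sum_p f_e\,\rho_p\Big(\mathbf{1}[p \in S_x\cap S_z]+|e\cap S_p|\Big) + \sum_p \rho_p\,\rho(S_p) \\
&\qquad\geq FP+\frac{P^2}{2} = \frac{PV}{2},
\end{align*}
where the last inequality uses (ii) for the first sum and (i) for the second. Together with \eqref{eq:single} and \eqref{eq:pair}, this gives
\begin{align} \label{eq:weighted}
\sum_x v_xu_x = \sum_{e=\{x,z\}} f_e(u_x+u_z)+\sum_p\rho_pu_p \leq CF + P\Big(C-\frac V2\Big) \leq V\Big(C-\frac V2\Big).
\end{align}
The last step uses $C \leq 2(C-V/2)$ and $V=2F+P$.

\medskip
\noindent{\bf The product.}
We have $(v_x-1)(u_x-1) = (1-1/v_x)\cdot v_x(u_x-1)$, where both factors are nonnegative. The average of $1-1/v_x$ over $x \in Q$ is at most $1-q/V$ by concavity. The average of $v_x(u_x-1)$ is at most $V(C-1-V/2)/q$ by \eqref{eq:weighted}. Two applications of the AM--GM inequality yield
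\begin{align*}
\prod_{x \in Q}(v_x-1)(u_x-1) \leq \bigg(\frac{(V-q)(C-1-V/2)}{q}\bigg)^{q}.
\end{align*}
The derivative of the numerator with respect to $V$ is $C-V+q/2-1$, which is nonnegative on $[q,C]$. So the fraction is at most its value at $V=C$, which is $\kappa$.
\end{proof}

Lemma~\ref{lem:dichotomy} involves two values of $\tau$, whereas Lemma~\ref{lem:product} involves only one. We reconcile them by averaging over a long geometric sequence.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a rational $\gamma>1$ with $\kappa \leq \gamma^{-2}$, a positive integer $H$ with $\gamma^{-H}C^{2q}\leq\kappa^q$, and an integer $J>2H(2H+1)$. Choose $K$ so that the numbers $\tau_j=K\gamma^j$, $j=1,\dots,J$, are integers large enough for Lemma~\ref{lem:product}. Let
\begin{align*}
\xi_{x,j} = \log_\gamma\max\{v_x(\tau_j)-1,\gamma^{-H}\}, \qquad \zeta_{x,j} = \log_\gamma\max\{u_x(\tau_j)-1,\gamma^{-H}\}.
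\end{align*}
For fixed $j$, the product of these $2q$ maxima is at most $\kappa^q$. This follows from Lemma~\ref{lem:product} if none of them equals $\gamma^{-H}$, and otherwise from the choice of $H$, since each is at most $C$. Thus
\begin{align} \label{eq:logs}
\sum_{x \in Q}(\xi_{x,j}+\zeta_{x,j}) \leq -2q \qquad \text{for every } j.
\end{align}

Now fix $x$. There are at least $(J-2H)(2H+1)$ ordered pairs of indices $(i,j)$ with $|i-j|\leq H$. By Lemma~\ref{lem:dichotomy} with $a=\tau_i$ and $b=\tau_j$, each of them satisfies $j-i\leq\xi_{x,i}$ or $i-j\leq\zeta_{x,j}$. For a given $i$, at most $\xi_{x,i}+H+1$ of these pairs satisfy the first inequality. For a given $j$, at most $\zeta_{x,j}+H+1$ satisfy the second. Hence
\begin{align*}
\sum_{j=1}^J(\xi_{x,j}+\zeta_{x,j}) \geq (J-2H)(2H+1)-2J(H+1) = -J-2H(2H+1) > -2J.
\end{align*}
Summing over $x \in Q$ contradicts \eqref{eq:logs}. This proves the lower bound, and Theorem~\ref{thm:upper} matches it when $k \geq m$.
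\end{proof}

The same method shows that \eqref{eq:old} cannot be improved without compromises.

\begin{theorem} \label{thm:favorites}
For all $m,k \geq 2$, every mechanism that never selects a compromise has distortion at least $4\min\{m,k\}-1$.
\end{theorem}

\begin{proof}
Suppose that its distortion is $\alpha<4q-1$. Use the notation above, but with $\max\{q,(\alpha+1)/2\}<C<2q$. Lemma~\ref{lem:budget} still holds, since its proof only needs $C>(\alpha+1)/2$. Let $\pi$ be a cyclic permutation of $Q$, and redefine $u_x(\tau)=v_{\pi(x)}(\tau)$.

Consider a group in which $a$ agents order $Q$ with $x$ first and $\pi(x)$ last, and $b$ agents use the reverse order. Its representative is $x$ or $\pi(x)$. So $v_x(a)\geq(a+b)/a$ or $u_x(b)\geq(a+b)/b$, which is the conclusion of Lemma~\ref{lem:dichotomy}. Moreover, $\sum_x v_x(\tau)\leq C$ for large $\tau$, so the AM--GM inequality gives the conclusion of Lemma~\ref{lem:product} with $\kappa=(C/q-1)^2 \in (0,1)$. The proof of Theorem~\ref{thm:lower} derives a contradiction from these two conclusions and the fact that all values lie in $[1,C]$.
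\end{proof}

\section{Many Alternatives} \label{sec:many}
We now study how long the distortion stays close to the lower bound $2k+3$ as $m$ grows beyond $k$.

\subsection{Upper Bounds}
When $m$ is much larger than $k$, the agents may spend almost all of their vetoes on alternatives that represent no group. We address this by splitting the alternatives into small tiers. Vetoes are used within a tier, and a supermajority is required to pass over an earlier tier.

The {\sc Tiered-Veto} mechanism has an integer parameter $s\geq1$ and a real parameter $\lambda\geq2$. Partition $A$ in advance into $T=\lceil m/s\rceil$ nonempty {\em tiers} $A_1,\dots,A_T$ of size at most $s$. Write $A_{\leq t}=A_1\cup\dots\cup A_t$, and let
\begin{align*}
\Lambda=(\lambda+3)T, \qquad\qquad \Gamma=\frac{\lambda k}{\lambda-1}+2s+2\Lambda.
\end{align*}
In group $g$, the {\em champion} of tier $A_t$ is $\Veto(g,A_t,|A_t|)$. A champion is {\em challenged} if some alternative of an earlier tier is preferred to it by at least $n_g/\lambda$ agents of $g$. The champion of $A_1$ is never challenged, and the representative of $g$ is the last unchallenged champion. The second step discards a light prefix of the tiers and then chooses a heavy alternative, as specified in Mechanism~\ref{mech:tiers}.

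\begin{algorithm}[ht]
\caption{\sc Tiered-Veto}
\label{mech:tiers}
{\bf Input:} The rankings $\succ_i$, $i \in N$\;
{\bf Output:} A winner $w$\;
\For{each group $g \in G$}{
    $r_g \gets$ the unchallenged champion of $g$ with the largest tier index\;
}
$t \gets$ the smallest index with $W(A_{\leq t}) \geq \Lambda n/\Gamma$\;
\eIf{$W(A_t) \geq (2s+\Lambda)n/\Gamma$}{
    $w \gets \arg\max_{x \in A_t} W_x$\;
}{
    $w \gets \arg\max_{x \in A \setminus A_{\leq t}} W_x$\;
}
\end{algorithm}

In the second branch, the minimality of $t$ gives $W(A_{\leq t})<(2s+2\Lambda)n/\Gamma$, and so
\begin{align} \label{eq:later}
W(A\setminus A_{\leq t}) > \frac{\lambda k}{\lambda-1}\cdot\frac n\Gamma.
\end{align}
In particular, $w$ is well defined and is a representative in both branches. We use the notation $y_x$ and $\Delta_g$ of Section~\ref{sec:few:upper}.

\begin{lemma} \label{lem:tiers}
Every group $g$ satisfies the following.
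\begin{itemize}
\item[(a)] $n_g(y_x-y_{r_g})\leq\Lambda\Delta_g$ for every $x \in A$.
\item[(b)] If $r_g=w$ and $w \in A_j$, then $n_g\sum_{x\in A_j}y_x\leq2s\Delta_g$.
\item[(c)] If $r_g=w$ and $x$ lies in an earlier tier than $w$, then $(1-1/\lambda)\,n_g\,y_x\leq\Delta_g$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z$ be the champion of a tier $B$, and let $x \in B$. Lemma~\ref{lem:veto} with $h=|B|$, followed by \eqref{eq:basic}, gives $2\Delta_g\geq\sum_{i\in g}(y_{\fav_B(i)}-y_z)\geq n_g(y_x-y_z)-\Delta_g$. Thus
\begin{align} \label{eq:within}
n_g(y_x-y_z)\leq3\Delta_g.
\end{align}
If at least $n_g/\lambda$ agents of $g$ prefer $a$ to $b$, then summing \eqref{eq:basic} over them gives
\begin{align} \label{eq:across}
n_g(y_b-y_a)\leq\lambda\Delta_g.
\end{align}

To prove (a), we walk from $x$ to $r_g$. First move to the champion $z$ of the current tier. If $z=r_g$, stop. If $z$ lies in a later tier than $r_g$, then $z$ is challenged; move to a challenger and repeat. If $z$ lies in an earlier tier than $r_g$, then more than $(1-1/\lambda)n_g\geq n_g/\lambda$ agents prefer $r_g$ to $z$, because $r_g$ is unchallenged; move to $r_g$ and stop. The tier index decreases with each repetition. So there are at most $T$ moves bounded by \eqref{eq:within} and at most $T$ moves bounded by \eqref{eq:across}, and adding these bounds gives (a).

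Part (b) is Lemma~\ref{lem:veto} with $B=A_j$, $h=|A_j|\leq s$ and $z=w$, since the second sum in that lemma is then nonnegative. For (c), sum \eqref{eq:basic} over the more than $(1-1/\lambda)n_g$ agents who prefer $w$ to $x$.
\end{proof}

\begin{theorem} \label{thm:tiers}
{\sc Tiered-Veto} has distortion at most $2\Gamma+1$. Moreover, for all $m,k \geq 2$,
\begin{align*}
D(m,k)\leq 2k+50(mk)^{1/3}+1.
\end{align*}
\end{theorem}

\begin{proof}
Let $\Delta=\sum_g\Delta_g=2\,\SW(w)$. By the triangle inequality $\SW(o)\leq\SW(w)+ny_o$, so for the first claim it suffices to show that $ny_o\leq\Gamma\Delta$. Let $t$ be the index computed by the mechanism.

\medskip
\noindent{\bf Case 1: $w\in A_t$.}
Since $w$ has maximum weight in $A_t$, summing Lemma~\ref{lem:tiers}(b) over the groups represented by $w$ gives
\begin{align*}
\sum_{x\in A_t}W_x\,y_x\leq W_w\sum_{x\in A_t}y_x\leq2s\Delta.
\end{align*}
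Summing Lemma~\ref{lem:tiers}(a) over the groups with a representative in $A_t$ gives $\sum_{x\in A_t}W_x(y_o-y_x)\leq\Lambda\Delta$. Together, these yield $W(A_t)\,y_o\leq(2s+\Lambda)\Delta$. In this case $W(A_t)\geq(2s+\Lambda)n/\Gamma$, so $ny_o\leq\Gamma\Delta$.

\medskip
\noindent{\bf Case 2: $w\notin A_{\leq t}$.}
Let $Y=\max_{x\in A_{\leq t}}y_x$. There are at most $k$ representatives, so \eqref{eq:later} implies $(1-1/\lambda)W_w\geq n/\Gamma$. By Lemma~\ref{lem:tiers}(c),
\begin{align*}
\frac n\Gamma\, Y\leq\sum_{g:\,r_g=w}\Delta_g.
\end{align*}
By the choice of $t$ and Lemma~\ref{lem:tiers}(a),
\begin{align*}
\frac n\Gamma\,(y_o-Y)^+\leq\frac{W(A_{\leq t})}{\Lambda}\,(y_o-Y)^+\leq\sum_{g:\,r_g\in A_{\leq t}}\Delta_g.
\end{align*}
The two sums range over disjoint sets of groups, so adding the inequalities gives $ny_o\leq\Gamma\Delta$.

\medskip
For the second claim, let $E=(mk)^{1/3}$. If $m<k$, it follows from Theorem~\ref{thm:upper}. If $m>k^2$, then $E>k$ and it follows from \eqref{eq:old}. Otherwise $1 \leq E\leq k\leq m$, and we choose $s=\lceil E\rceil \leq 2E$ and $\lambda=1+k/E \geq 2$. Then $\lambda+3\leq5k/E$ and $T\leq2m/E$, so $\Lambda\leq10E$. Also $\lambda k/(\lambda-1)=k+E$. Hence $\Gamma\leq k+25E$.
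\end{proof}

\subsection{Lower Bounds}
{\sc Tiered-Veto} pays for each tier that the walk in Lemma~\ref{lem:tiers} can visit, and this cost is of order $k$ when $m$ is of order $k^2$. We show that, with a logarithmic factor more alternatives, a long chain of this kind can be found for every mechanism.

\begin{theorem} \label{thm:many}
For all $m,k \geq 2$, every mechanism has distortion at least $4k-1-16k^3(\log_2 m)/m$.
\end{theorem}

We may assume that the distortion is finite and that $m>4k^2\log_2m$, since otherwise there is nothing to prove. All groups in the proof have size
\begin{align*}
\ell=\bigg\lceil\frac{m}{4k^2\log_2m}\bigg\rceil\geq2.
\end{align*}
For a set $R$ of $k$ alternatives, let $\phi(R)\in R$ be the winner when $k$ groups of size $\ell$ are represented by the members of $R$, listed according to a fixed order of $A$. A set $B$ {\em covers} an alternative $x\notin B$ if there is a set $X\subseteq B$ of size $k-1$ with $\phi(X\cup\{x\})=x$.

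\begin{lemma} \label{lem:cover}
Every nonempty $U\subseteq A$ has a nonempty subset $B$ of size at most $2k\log_2m$ that covers every alternative of $U\setminus B$.
\end{lemma}

\begin{proof}
In any set $Z$ of alternatives, at most $k-1$ members $x$ are not covered by $Z\setminus\{x\}$. Otherwise, let $R$ consist of $k$ such members; then $\phi(R)$ is covered by the rest of $R$, a contradiction.

Let $U'$ be any set of at least $2k$ alternatives. Choose a set $B'\subseteq U'$ of size $2k-1$ and then an alternative $x\in U'\setminus B'$, both uniformly at random. Conditioned on $Z=B'\cup\{x\}$, the alternative $x$ is uniform in $Z$. So $B'$ fails to cover $x$ with probability at most $(k-1)/(2k)<1/2$. Hence some choice of $B'$ leaves fewer than half of the alternatives of $U'\setminus B'$ uncovered.

Start with $U'=U$ and $B=\varnothing$. While $|U'|\geq2k$, add such a set $B'$ to $B$, and replace $U'$ by the uncovered part of $U'\setminus B'$. At the end, add all of $U'$ to $B$. Each iteration at least halves $|U'|$ and requires $|U'| \geq 4$, so there are at most $\log_2m-1$ iterations. Each iteration, as well as the final step, adds fewer than $2k$ alternatives.
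\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Apply Lemma~\ref{lem:cover} to $A$ to obtain $B_1$, then to $A\setminus B_1$ to obtain $B_2$, and so on. This partitions $A$ into nonempty {\em layers} $B_1,\dots,B_T$ such that $B_{j-1}$ covers every alternative of $B_j$. We have $T\geq m/(2k\log_2m)>2k(\ell-1)$, and so $T-1\geq2k(\ell-1)$.

We define a group $g^*$ with agents $1,\dots,\ell$. Agent $i$ cuts the sequence of layers between $B_j$ and $B_{j+1}$ whenever $j\equiv i\pmod\ell$. This produces {\em segments} of at most $\ell$ consecutive layers. She ranks later segments above earlier segments, but within a segment she ranks earlier layers above later layers. The order within a layer is arbitrary. Let $w$ be the representative of $g^*$.

\medskip
\noindent{\bf Case 1: $w\in B_1$.}
Consider $k$ copies of $g^*$, so that $w$ wins. Let $y_x=j-1$ for $x\in B_j$. An agent ranks an earlier layer above a later one only within a segment, so $\delta_i\leq\ell-1$ for every agent. By Lemma~\ref{lem:metric}, the distortion is at least $2(T-1)/(\ell-1)-1\geq4k-1$.

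\medskip
\noindent{\bf Case 2: $w\in B_j$ for some $j\geq2$.}
Choose $X\subseteq B_{j-1}$ of size $k-1$ with $\phi(X\cup\{w\})=w$. Let $y_w=0$, let $y_x=2$ for $x\in X$, and let $y_x=1$ for all other alternatives. Form an instance from $g^*$ and, for each $x\in X$, a group of $\ell$ agents who rank the alternatives in non-increasing order of $y$ with $x$ first. By Corollary~\ref{cor:top}(b), the set of representatives is $X\cup\{w\}$. We list the groups as in the definition of $\phi$, so that $w$ wins.

All agents outside $g^*$ have $\delta_i=0$. Exactly one agent of $g^*$ cuts between $B_{j-1}$ and $B_j$, and she has $\delta_i\leq2$. The other $\ell-1$ agents rank all of $X$ above $w$, and so have $\delta_i\leq1$. By Lemma~\ref{lem:metric} with $n=k\ell$ and $L=2$, the distortion is at least
\begin{align*}
\frac{4k\ell}{\ell+1}-1=4k-1-\frac{4k}{\ell+1}\geq4k-1-\frac{16k^3\log_2m}{m},
\end{align*}
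as claimed.
\end{proof}

Combining \eqref{eq:old} with Theorems~\ref{thm:lower}, \ref{thm:tiers} and~\ref{thm:many} gives the following.

\begin{corollary}
Let $k\to\infty$ and $m=m(k)\geq k$. If $m=o(k^2)$, then $D(m,k)=(2+o(1))k$. If $m/(k^2\log k)\to\infty$, then $D(m,k)=(4-o(1))k$. Furthermore, $\lim_{m\to\infty}D(m,k)=4k-1$ for every fixed $k\geq2$.
\end{corollary}

\section{Conclusion}
We showed that compromise representatives lower the optimal distortion of deterministic ordinal mechanisms from $4m-1$ to exactly $2m+3$ when there are at least as many groups as alternatives. As $k$ grows, they still save a factor approaching two for $k \leq m = o(k^2)$, and the saving becomes negligible once $m$ grows faster than $k^2\log k$. We do not know whether this logarithmic factor is needed, or the exact value of $D(m,k)$ for $m>k\geq3$. Our exact lower bound uses groups of different sizes, so the exact optimum for a fixed number of equal groups is also open. Finally, it would be interesting to understand how the picture changes when each group may nominate a short list of alternatives.

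\end{document}
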